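# Sharp Bandwidth Condition and Minimax Rates for the Mode Function under $\tilde\rho$-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the kernel estimate of the conditional mode on increasing balls of $\mathbb R^d$ on which the design density has infimum $a_n$. We assume that $\tilde\rho(k)<1$ for one lag $k$, and impose no moment condition. For a uniformly continuous conditional density with a well separated mode, and for regular kernels, the estimate is strongly uniformly consistent if $na_nh_n^{d+1}/\log^2n\to\infty$. For nonnegative kernels and regular designs with $a_n\ge n^{-a}$, $a<1$, this condition is also necessary for consistency to hold for all such processes. For a nondegenerate mode, under Hölder conditions of order $s>2$ and the same bound on $a_n$, we find the minimax uniform rate over the processes with $\tilde\rho\le\varrho$, for a regular sequence $\varrho$ decreasing at most polynomially. It equals $(\Lambda_n/(na_n))^{(s-1)/(2s+d+1)}$ with $\Lambda_n=\log n+\log^2n/|\log\varrho(n)|$, and the kernel estimate attains it.

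**Keywords:** Conditional mode; kernel estimate; $\tilde\rho$-mixing; Bernstein inequality; minimax rate; increasing compact sets.

## 1. Introduction

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be random vectors in $\mathbb R^d\times\mathbb R$ with common density $f(x,y)=g(x)f(y|x)$. The mode function is $\Theta(x)=\arg\max_yf(y|x)$. Put
$$f_n(x,y)=\frac1{nh_n^{d+1}}\sum_{i=1}^nK_1\Big(\frac{x-X_i}{h_n}\Big)K_2\Big(\frac{y-Y_i}{h_n}\Big),\qquad g_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK_1\Big(\frac{x-X_i}{h_n}\Big),$$
where $h_n\to0$ and $nh_n^{d+1}\to\infty$ throughout. Let $\Theta_n(x)$ be any measurable choice of a maximizer of $f_n(x,\cdot)$. When $g_n(x)>0$, it maximizes the conditional density estimate $f_n(x,\cdot)/g_n(x)$.

Collomb, Härdle and Hassani [7] proved strong uniform consistency of $\Theta_n$ under $\varphi$-mixing. Uniform rates on compact sets were obtained by Chen *et al.* [6] for local modes of independent data, and by Yuan and Spindler [17] under geometric $\mathcal C$-mixing. Romano [14] studied optimal rates for the mode of a density. For kernel density estimates, we refer to Giné, Koltchinskii and Zinn [10] for weighted norms and independent data, to Hansen [11] for expanding sets under strong mixing, and to Zhao and Lin [18] for $\rho$-mixing. These results on dependent data all require the coefficients to decay at some rate.

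Arfi [1] considered $\tilde\rho$-mixing, where no decay is required. He stated strong uniform consistency on increasing compact sets, without a rate and under a moment condition on $Y$. The standard tools for this class are the Rosenthal inequalities of Bryc and Smoleński [4], Peligrad and Gut [13], and Utev and Peligrad [16]. Used with a fixed exponent, they lose a power of $n$ in uniform bounds.

The aim of this paper is to determine the true loss. We prove a Bernstein inequality for $\tilde\rho$-mixing sequences and construct stationary processes which show that its consequences for the mode are sharp. The loss is one logarithm in the worst case, and it decreases in an explicit way with the coefficients. To our knowledge, neither the exact bandwidth condition nor the minimax rate was known for this class.

## 2. Assumptions and main results

Let $\rho(\mathcal A,\mathcal B)$ denote the maximal correlation of two $\sigma$-fields. Following Bradley [2], put
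$$\tilde\rho(k)=\sup\rho\big(\sigma(Z_i,i\in S),\sigma(Z_i,i\in T)\big),$$
the supremum being over finite sets with $\operatorname{dist}(S,T)\ge k$. With the convention $1/|\log0|=0$, set
$$L_n(k)=\log n+\frac{\log^2n}{|\log\tilde\rho(k)|}.$$

We use the following assumptions.

**A1.** $\tilde\rho(k_0)\le r_0$ for some $k_0\ge1$ and $r_0<1$.

**A2.** $f(y|x)$ is bounded and uniformly continuous on $\mathbb R^{d+1}$. Its modulus of continuity is denoted by $\omega$.

**A3.** $C_n=\{\|x\|\le c_n\}$ with $c_n\ge1$ nondecreasing, and $a_n=\inf_{C_n}g>0$. We write $C_\infty=\bigcup_nC_n$ and $\|\cdot\|_{C_n}$ for the supremum norm on $C_n$.

**A4.** For every $\epsilon>0$,
$$\beta(\epsilon)=\inf_{x\in C_\infty}\ \inf_{|y-\Theta(x)|\ge\epsilon}\{f(\Theta(x)|x)-f(y|x)\}>0.$$

**A5.** $K_1,K_2$ are bounded, Hölder continuous and integrable, with integral one. $K_2$ vanishes outside $[-R,R]$.

**A6.** $K_1\ge0$, $K_1(0)>0$, and $h_n^{-d}\sup_{\|u\|\ge\delta/h_n}K_1(u)=o(a_n)$ for every $\delta>0$.

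**A7.** $K_2\ge0$, and $K_1$ decreases faster than every power. For some constant $M$, we have $g\le Ma_n$ on a cube in $C_n$ of side $n^{-o(1)}$.

**Theorem 2.1.** *Assume A2–A6.*

(i) *If A1 holds and*
$$na_nh_n^{d+1}/\log^2n\to\infty,\tag{2.1}$$
*then $\|\Theta_n-\Theta\|_{C_n}\to0$ almost surely.*

(ii) *Assume A7, and that $a_n\ge n^{-a}$ for large $n$, with $0<a<1$. If (2.1) fails, then for every $r\in(0,1)$ there is a strictly stationary process with marginal density $f$ and $\tilde\rho(1)\le r$ such that $\limsup_n\|\Theta_n-\Theta\|_{C_n}>0$ almost surely.*

**Remark 2.1.** Stationarity and moments of $Y$ are not needed in (i). The tail condition in A6 serves only to control the bias. It holds if $K_1$ has compact support. It also holds if $K_1$ decreases faster than every power, $h_n\le n^{-\tau}$ for some $\tau>0$, and $a_n\ge1/n$. When $a_n\ge n^{-a}$, the condition on $g$ in A7 covers normal and Student designs.

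Compared with [1], we impose mixing on the pairs $Z_i$, state a continuity assumption, and take the separation of the mode to be uniform in $n$. The bandwidth conditions printed in [1] allow $h_n^{d+1}=\log n/n$. By (ii), they are not sufficient as they stand.

For rates, let $s>2$. The norm $\|\cdot\|_{C^s}$ is the usual Hölder norm, with derivatives up to order $\lceil s\rceil-1$.

**A8.** There are $M,\kappa>0$ such that $\|f(\cdot|\cdot)\|_{C^s}\le M$ and, for all $x\in C_\infty$,
$$\|g\|_{C^s(B(x,1))}\le Mg(x),\qquad \partial_y^2f(\Theta(x)|x)\le-\kappa .$$

**A9.** $K_1$ has compact support, $K_2$ is twice continuously differentiable, and the moments of $K_1\otimes K_2$ of all orders $j$ with $1\le j<s-1$ vanish.

For bounded $c_n$, every positive $C^s$ density $g$ satisfies the condition in A8. For $c_n\to\infty$, Student and logistic densities satisfy it, but normal densities do not.

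**Theorem 2.2.** *Assume A1–A5, A8 and A9, and suppose that*
$$\epsilon_n:=h_n^{s-1}+\sqrt{\frac{L_n(\lceil1/h_n\rceil)}{na_nh_n^{d+3}}}\to0.$$
*Then $P(\|\Theta_n-\Theta\|_{C_n}>C\epsilon_n)\le Cn^{-2}$ for some $C$ and all large $n$. In particular, $\|\Theta_n-\Theta\|_{C_n}=O(\epsilon_n)$ almost surely.*

Now fix $g$ and a conditional density $f_0(y|x)$ satisfying A2–A4 and A8. Let $\varrho:\mathbb N\to(0,1)$ be nonincreasing and such that, for some $D\ge1$,
$$\varrho(k^2)\ge\varrho(k)^D\quad\text{for all }k.\tag{2.2}$$
Let $\mathcal P$ be the class of strictly stationary processes with $\tilde\rho(k)\le\varrho(k)$ for all $k$, whose marginal density $g(x)f(y|x)$ satisfies $\|f(\cdot|\cdot)-f_0(\cdot|\cdot)\|_{C^s}\le\epsilon_0$. Put
$$\Lambda_n=\log n+\frac{\log^2n}{|\log\varrho(n)|},\qquad\Delta_n=\Big(\frac{\Lambda_n}{na_n}\Big)^{\frac{s-1}{2s+d+1}}.$$

**Theorem 2.3.** *Suppose that $a_n\ge n^{-a}$ for large $n$, with $0<a<1$, and that $\epsilon_0>0$ is small enough. There are constants $c,C>0$ with the following properties.*

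(i) *If the kernels satisfy A5 and A9, and $h_n=(\Lambda_n/(na_n))^{1/(2s+d+1)}$, then for large $n$*
$$\sup_{P\in\mathcal P}P(\|\Theta_n-\Theta\|_{C_n}>C\Delta_n)\le Cn^{-2}.$$

(ii) *With the infimum taken over all estimates based on $Z_1,\dots,Z_n$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\Theta}\ \sup_{P\in\mathcal P}P(\|\hat\Theta-\Theta\|_{C_n}\ge c\Delta_n)\ge\tfrac12 .$$

**Remark 2.2.** The following sequences satisfy (2.2), for $0<r<1$ and $b>0$.

| $\varrho(k)$ | order of $\Lambda_n$ |
|---|---|
| $r$ | $\log^2n$ |
| $r(\log ek)^{-b}$ | $\log^2n/\log\log n$ |
| $r\exp(-(\log k)^b)$, $b<1$ | $(\log n)^{2-b}$ |
| $rk^{-b}$ | $\log n$, as for independent data |

Theorem 2.3(ii) is a minimax statement, and its least favourable processes depend on $n$. In Theorem 2.1(ii), one fixed process is constructed.

## 3. Preliminary results

The letters $c,C$ denote positive constants whose values may change. The first lemma is a quantitative form of the known fact that a spectral gap on $L^2$ gives one on $L^p$; see [12] and [8]. We need its dependence on both $p$ and the correlation.

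**Lemma 3.1.** *Let $\rho(\mathcal A,\mathcal B)\le r<1$, $\ell=|\log r|$ and $p\ge2$. For every centred $V\in L^p(\mathcal A)$,*
$$\|E(V|\mathcal B)\|_p\le\big(1-c\min(1,\ell/p)\big)\|V\|_p,$$
*where $c>0$ is an absolute constant.*

*Proof.* We may assume $r>0$ and $\|V\|_p=1$. Put $T=E(V|\mathcal B)$.

Suppose first that $\ell\le10$. With $\psi(v)=|v|^{p/2}\operatorname{sgn}v$, we have
$$|v|^p-|t|^p-p|t|^{p-2}t(v-t)\ge\tfrac12(\psi(v)-\psi(t))^2.$$
For $v,t\ge0$, this follows by multiplying $\psi(v)-\psi(t)\ge\psi'(t)(v-t)$ by $2\psi(t)$. The case $v,t\le0$ is symmetric. For $vt<0$, the left side is at least $|v|^p+|t|^p$. Taking expectations,
$$1-E|T|^p\ge\tfrac12E(\psi(V)-\psi(T))^2\ge\tfrac12(1-r^2)\operatorname{Var}\psi(V).$$

Changing the sign of $V$ if necessary, assume $E\psi(V)\ge0$. If $E\psi(V)\le3/4$, the variance is at least $7/16$. Otherwise, Cantelli's inequality gives $P(\psi(V)\le1/2)\ge P(V\le1/2)\ge1/5$, and the variance is at least $1/80$. Hence $\|T\|_p\le1-(1-r^2)/(160p)$. This suffices, since $1-r^2\ge c\ell$.

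Now let $\ell>10$. The operator $E(\cdot|\mathcal B)-E$ has norm at most $r$ on $L^2(\mathcal A)$ and at most $2$ on $L^\infty(\mathcal A)$. For $q=\min(p,\ell/2)$, the Riesz–Thorin theorem gives $\|T\|_q\le2r^{2/q}\le2e^{-4}$. This settles the case $p\le\ell/2$.

If $p>\ell/2$, the event $A=\{|T|>1/2\}$ has probability at most $(4e^{-4})^{\ell/2}\le e^{-\ell}$. Also $|T|^{p/2}\le E(|V|^{p/2}|\mathcal B)$. The right side is the sum of a constant in $[0,1]$ and a variable of $L^2$ norm at most $r$. Therefore
$$E|T|^p\le2^{-p}+(P(A)^{1/2}+r)^2\le5e^{-\ell/3}\le e^{-\ell/6}.$$
Thus $\|T\|_p\le e^{-\ell/(6p)}\le1-c\ell/p$. ∎

The next proof uses the random splitting of Bradley [2] and of Bryc and Smoleński [4]. We combine it with an integration by parts in the spirit of Chatterjee [5].

**Lemma 3.2.** *Let $\xi_1,\dots,\xi_n$ be bounded and centred, with $\tilde\rho(1)\le r<1$. For $p=2$ and for $p\ge3$,*
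$$\Big\|\sum_i\xi_i\Big\|_p^2\le C\Big(p+\frac{p^2}{|\log r|}\Big)\Big\|\sum_i\xi_i^2\Big\|_{p/2},$$
*where $C$ is an absolute constant.*

*Proof.* Let $e_i$ be independent random signs, independent of the $\xi_i$. Put $S'=\sum_{e_i=1}\xi_i$ and $S''=\sum_{e_i=-1}\xi_i$; these have the same law. Let $\phi(u)=|u|^{p-2}u$ and $\vartheta=c\min(1,|\log r|/p)$.

Apply Lemma 3.1 for fixed signs, and then Hölder's inequality. This gives $E\phi(S')S''\le(1-\vartheta)E|S'|^p$. Hence
$$\vartheta E|S'|^p\le E\phi(S')(S'-S'')=\sum_iE\,e_i\xi_i\phi(S').$$
Let $S_i'$ be the sum $S'$ with the index $i$ omitted. Since $\phi'$ is convex,
$$E\,e_i\xi_i\phi(S')=\tfrac12E\,\xi_i\{\phi(S_i'+\xi_i)-\phi(S_i')\}\le\tfrac14E\,\xi_i^2\{\phi'(S_i'+\xi_i)+\phi'(S_i')\}=\tfrac{p-1}2E\,\xi_i^2|S'|^{p-2}.$$
By Hölder's inequality, $\vartheta\|S'\|_p^2\le\frac{p-1}2\|\sum\xi_i^2\|_{p/2}$. Finally, $\|\sum\xi_i\|_p\le2\|S'\|_p$. ∎

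**Lemma 3.3.** *Assume A1. Let $\xi_i$ be a centred function of $Z_i$ with $|\xi_i|\le b$, and let $v=\sum_{i\le n}E\xi_i^2$. For $k\ge k_0$ and $t\ge3$, put $\tau=t+t^2/|\log\tilde\rho(k)|$. Then*
$$P\Big(\Big|\sum_{i\le n}\xi_i\Big|>C\big(\sqrt{v\tau}+kb\tau\big)\Big)\le e^{-t},$$
*where $C$ depends only on $k_0$ and $r_0$.*

*Proof.* First let $k=1$, and put $w=\|\sum\xi_i^2\|_{t/2}\ge v$. The variables $\eta_i=\xi_i^2-E\xi_i^2$ satisfy $\eta_i^2\le b^2(\xi_i^2+E\xi_i^2)$. Lemma 3.2 gives
$$w\le v+\Big\|\sum\eta_i\Big\|_t\le v+Cb\sqrt{\tau w},$$
so $w\le C(v+b^2\tau)$. A second application of Lemma 3.2 yields
$$\Big\|\sum\xi_i\Big\|_t\le C(\sqrt{v\tau}+b\tau).\tag{3.1}$$

For general $k$, cut $\{1,\dots,n\}$ into consecutive blocks of length $k$, the last one possibly shorter. Each block sum is bounded by $kb$. Its variance is at most $C\sum E\xi_i^2$, the sum being over the block. To see this, apply Lemma 3.2 with $p=2$ to each residue class modulo $k_0$.

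The odd block sums form a sequence whose coefficient at lag one is at most $\tilde\rho(k)$, and so do the even ones. Apply (3.1) to both sequences, and conclude by Markov's inequality. ∎

**Lemma 3.4.** *Assume A1. Let $G_1,G_2$ be bounded and Hölder continuous, with $G_2=0$ outside $[-R,R]$. Let $1/n\le h\le1$, $k\ge k_0$ and $I\subset\{1,\dots,n\}$. Put*
$$\Gamma_i(x,y)=G_1\Big(\frac{x-X_i}h\Big)G_2\Big(\frac{y-Y_i}h\Big),\qquad T=\sum_{i\in I}\Gamma_i,\qquad v(x)=n\sup_yE\,\Gamma_1(x,y)^2 .$$
*With probability at least $1-Cn^{-2}$, for all $\|x\|\le n^2$ and all $y\in\mathbb R$,*
$$|T(x,y)-ET(x,y)|\le C\big(\sqrt{v(x)L_n(k)}+kL_n(k)\big).$$
*The constant depends only on $d,k_0,r_0,G_1,G_2,R$.*

*Proof.* Partition $\mathbb R$ into half-open intervals of length $2Rh$. Call an interval heavy if it contains $Y_1$ with probability greater than $1/n$, and light otherwise. There are at most $n$ heavy intervals.

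Enumerate the light intervals and collect them into groups, closing a group as soon as its probability exceeds $1/n$. This gives at most $n+1$ groups, each of probability at most $2/n$. By Lemma 3.3 with $t=C\log n$, with probability at least $1-Cn^{-2}$ each group contains at most $CkL_n(k)$ of $Y_1,\dots,Y_n$. If $[y-Rh,y+Rh]$ meets only light intervals, it meets at most two. Then $|T(x,y)|\le CkL_n(k)$ and $|ET(x,y)|\le C$ for all $x$.

The remaining values of $y$ lie in at most $n$ intervals of length $4Rh$. Cover the product of this set and $\{\|x\|\le n^2\}$ by a net of mesh $hn^{-1/\gamma_1}$, where $\gamma_1\le1$ is a common Hölder exponent. The net has at most $n^C$ points. Moving to the nearest net point changes each of $T$, $ET$ and $nE\Gamma_1^2$ by at most $C$. Apply Lemma 3.3 at each net point, with $t=C\log n$. ∎

The lower bounds require processes with small $\tilde\rho(1)$. We use two standard facts.

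(F1) If the $\sigma$-fields $\mathcal A_j\vee\mathcal B_j$, $j\ge1$, are independent, then $\rho(\bigvee_j\mathcal A_j,\bigvee_j\mathcal B_j)=\sup_j\rho(\mathcal A_j,\mathcal B_j)$. This is the theorem of Csáki and Fischer [9]; see also [3]. Thus a coordinatewise function of countably many independent processes inherits any common bound on their coefficients $\tilde\rho(k)$.

(F2) If the coordinates of $O=(O_i)$ are conditionally independent given $H$, then $O$ has $\tilde\rho(1)\le\rho(H,O)^2$. Indeed, functions $F,F'$ of disjoint sets of coordinates satisfy $\operatorname{Cov}(F,F')=\operatorname{Cov}(E(F|H),E(F'|H))$.

The last lemma allows a hidden variable to have rare states that are easily detected. It only requires each state to be hard to distinguish from a more likely one.

**Lemma 3.5.** *Let $H$ take finitely many values $u$, with probabilities $p_u>0$ and $p_0\ge1/2$. Given $H=u$, let $O$ have a positive density $q_u$ with respect to a fixed measure. Suppose that each $u\ne0$ is assigned a value $u^-$, in such a way that*
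$$\sum_{u\neq 0:\,u^-=u'}p_u\le\delta p_{u'}\ \text{ for every }u',\qquad\int\frac{q_u^2}{q_{u^-}}\le A\ \text{ for every }u\ne0 .$$
*Then $\rho(H,O)^2\le2\delta A$.*

*Proof.* Let $q=\sum_up_uq_u$. The first condition gives $\sum_{u\ne0}p_uq_{u^-}\le\delta q$. For a function $F$ with $F(0)=0$, the Cauchy–Schwarz inequality yields
$$E\big[E(F(H)|O)^2\big]=\int\frac1q\Big(\sum_{u\ne0}F(u)p_uq_u\Big)^2\le\delta\sum_{u\ne0}F(u)^2p_u\int\frac{q_u^2}{q_{u^-}}\le\delta A\,EF(H)^2 .$$
Also $(EF(H))^2\le(1-p_0)EF(H)^2$, so $EF(H)^2\le2\operatorname{Var}F(H)$. Every function of $H$ differs from such an $F$ by a constant. ∎

## 4. Proofs of the main results

We write $h=h_n$. Since $g$ is a density, $a_nc_n^d\le C$. Under the hypotheses of each theorem, $a_n\ge1/n$, $c_n\le n^2$ and $1/n\le h\le1$ for large $n$. So Lemma 3.4 applies on $C_n$.

### 4.1. Proof of Theorem 2.1(i)

Put $\bar g_n=Eg_n$. Since $K_1$ is bounded below near $0$ and $C_n$ is a ball of radius at least one, $\bar g_n\ge ca_n$ on $C_n$. We have
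$$\frac{Ef_n(x,y)}{\bar g_n(x)}=\iint f(y-hv|u)K_2(v)\,dv\,\mu_x(du),\qquad\mu_x(du)=\frac{K_1((x-u)/h)\,g(u)\,du}{h^d\,\bar g_n(x)} .$$
By A6, the probability measure $\mu_x$ gives mass $o(1)$ to $\{\|u-x\|\ge\delta\}$, uniformly in $x\in C_n$. Hence A2 gives
$$\sup_{x\in C_n}\sup_y\Big|\frac{Ef_n(x,y)}{\bar g_n(x)}-f(y|x)\Big|\to0.\tag{4.1}$$

Apply Lemma 3.4 to $K_1,K_2$ with $k=k_0$. Here $v(x)\le Cnh^{d+1}\bar g_n(x)$ and $L_n(k_0)\le C\log^2n$. By the Borel–Cantelli lemma, almost surely for large $n$,
$$\sup_{x\in C_n}\sup_y\frac{|f_n(x,y)-Ef_n(x,y)|}{\bar g_n(x)}\le C(\sqrt{u_n}+u_n),\qquad u_n=\frac{\log^2n}{na_nh^{d+1}}\to0 .$$
Thus $D_n=\sup_{x\in C_n}\sup_y|f_n(x,y)/\bar g_n(x)-f(y|x)|\to0$ almost surely. Since $\Theta_n(x)$ maximizes $f_n(x,\cdot)$,
$$f(\Theta(x)|x)-f(\Theta_n(x)|x)\le2D_n,\qquad x\in C_n.\tag{4.2}$$
The result follows from A4. ∎

### 4.2. Proof of Theorem 2.1(ii)

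We construct rare clusters that put about $\log^2n$ observations in one kernel window away from the mode.

*Step 1: the cells.* There are $A<\infty$ and an infinite set $\mathcal N$ such that $na_nh^{d+1}\le A\log^2n$ for $n\in\mathcal N$. From now on $n\in\mathcal N$ is large. In particular $h\le n^{-c}$.

Shrink the cube of A7 about its centre, by a factor of at least two, to a cube $B_n$ whose side is $n^{-o(1)}$ and tends to zero. The decay of $K_1$ gives $\bar g_n\le2Ma_n$ on $B_n$. Hence
$$nh^{d+1}\bar g_n(x)\le2MA\log^2n,\qquad x\in B_n.\tag{4.3}$$

Choose $v_0\in\mathbb R$ and $b,\kappa_0>0$ such that $K_1(u)K_2(v)\ge\kappa_0$ whenever $(u,v-v_0)\in[-b,b]^{d+1}$. Fix $a'\in(a,1)$ and put
$$\delta=\frac r{16},\qquad u_0=\frac{1-a'}{2|\log\delta|},\qquad U=\lfloor u_0\log n\rfloor,\qquad m=\lceil\log^3n\rceil .$$
Choose $\epsilon>0$ such that
$$\omega(5\epsilon)\le\beta(1)/2,\qquad 2MA\,\omega(5\epsilon)<\kappa_0u_0^2/20.\tag{4.4}$$

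By A2 and A4, $\Theta$ is uniformly continuous on $C_\infty$. So $|\Theta-y_n|\le\epsilon/2$ on $B_n$ for some number $y_n$. Let $Q_n=B_n\times[y_n+3\epsilon,y_n+4\epsilon]$. Since $f(\Theta(x)|x)\ge\beta(1)$, the joint density is at least $a_n\beta(1)/2$ on $Q_n$.

Pack $Q_n$ with $N$ disjoint cubes of side $bh$, called cells, of total volume $n^{-o(1)}$. Put $\eta=n^{-a'}/N$. Since $N\le Ch^{-d-1}\le n$, we have $\eta\ge n^{-2}$.

*Step 2: one cluster.* Define $\lambda_0=\eta$ and $\lambda_{u+1}=\lambda_u+\sqrt{\lambda_u}$. By induction, $\eta^{2^{-u}}\le\lambda_u\le(u+1)^2$. Thus $\lambda_u\ge1/9$ after $O(\log\log n)$ steps. From then on, $\sqrt{\lambda_{u+1}}\ge\sqrt{\lambda_u}+1/3$. Hence $\lambda_U\ge U^2/10$.

Let $P(H=u)=\eta\delta^u$ for $1\le u\le U$, with the remaining mass at $0$. Given $H=u$, a cluster marks each of $m$ consecutive times independently with probability $\lambda_u/m\le1/2$. The conditional laws $q_u$ of the marks satisfy
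$$\int\frac{q_{u+1}^2}{q_u}=\Big(1+\frac{\lambda_u/m^2}{(\lambda_u/m)(1-\lambda_u/m)}\Big)^m\le e^2 .$$
By Lemma 3.5 with $u^-=u-1$, and by (F2), the marks have $\tilde\rho(1)\le2\delta e^2\le r$.

The expected number of marks is at most $\eta\sum_{u\ge0}\delta^u(u+1)^2\le3\eta$. By Chebyshev's inequality, there are at least $U^2/20$ marks with probability at least $\eta\delta^U/2$.

*Step 3: the process.* Take $n_1<n_2<\cdots$ in $\mathcal N$, and call the objects above with $n=n_j$ those of scale $j$. For every scale, every cell of that scale and every $t\in\mathbb Z$, take an independent cluster on the times $[t,t+m)$.

A given time is marked for a given cell with probability at most $3\eta$. It is therefore marked at scale $j$ with probability at most $3n_j^{-a'}$. Moreover $3\eta/(bh)^{d+1}=n^{-a'+o(1)}=o(a_n)$. So we can choose the sequence such that
$$3\eta/(bh)^{d+1}\le2^{-j-1}f(x,y)\ \text{ on }Q_{n_j}\quad\text{at every scale }j,$$
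and such that $3n_{j-1}n_j^{-a'}\le2^{-j}$ and $m_{j-1}\le\sqrt{\log n_j}$ for $j\ge2$. Here $m_j$ is the cluster length at scale $j$.

Almost surely, each time has finitely many marks. If time $i$ is marked, select the largest scale that marks it, and the first cell of that scale for which it is marked. Draw $Z_i$ uniformly from this cell.

Let $\mu_j$ be the subprobability density of $Z_i$ on the event that $i$ is marked at some scale $\ge j$, and let $\nu_j$ be its mass. Then $\mu_j\le2^{-j}f$ and $\nu_j\le2^{-j}$. If $i$ is unmarked, draw $Z_i$ from the density $(f-\mu_1)/(1-\nu_1)$. All draws use an auxiliary i.i.d. sequence.

The resulting process is strictly stationary and has marginal density $f$. By (F1), it has $\tilde\rho(1)\le r$.

*Step 4: a large cluster occurs.* Let $n=n_j$. With probability tending to one as $j\to\infty$, the following three events hold.

(a) No time in $[1,n]$ is marked at a scale larger than $j$.

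(b) At most $n/\log n$ times in $[1,n]$ are marked at scale $j$.

(c) For some cell of scale $j$, at least $U^2/20$ times in $[1,n]$ are marked for this cell and for no other cell of scale $j$.

Events (a) and (b) follow from Markov's inequality. For (c), let $E_t$ be the event that exactly one cluster of scale $j$ has marks in $[t,t+m)$, that it starts at $t$, and that it has at least $U^2/20$ marks. Then
$$P(E_t)\ge\tfrac12N\eta\delta^U(1-3mn^{-a'})\ge\tfrac14n^{-(1+a')/2}.$$
The events $E_1,E_{1+2m},\dots$ are independent, and at least $\lfloor n/(2m)\rfloor$ of their windows lie in $[1,n]$. This proves (c).

*Step 5: the estimate misses the mode.* Construct $Z_i'$ as $Z_i$, with the same auxiliary variables and the same law at unmarked times, but ignoring the scales $\ge j$. This process is independent of the clusters at those scales. It has $\tilde\rho(1)\le r$ and $\tilde\rho(m_{j-1})=0$. Its density $f'$ satisfies $f=\mu_j+(1-\nu_j)f'$, so $|f'-f|\le2^{1-j}f$.

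Condition on the clusters of scales $\ge j$, and suppose that (a)–(c) hold. Let $I$ be the set of times in $[1,n]$ not marked by these clusters. Then $|I|\sim n$, $Z_i=Z_i'$ for $i\in I$, and $Z_i\in Q_n$ for the other $i\le n$.

Let $(x,\tilde y)$ be the centre of the cell in (c). Write $T(y)=nh^{d+1}f_n(x,y)$, and let $T_I(y)$ be the part of this sum over $I$. Apply Lemma 3.4 to $Z'$ with $k=m_{j-1}$. By (4.3), the deviation bound is $O(\log^{3/2}n)$. Together with (4.1), this shows that, with probability tending to one,
$$T_I(y)=\mu f(y|x)+o(\log^2n)\quad\text{uniformly in }y,$$
where $\mu=nh^{d+1}\bar g_n(x)\le2MA\log^2n$.

If $|y-\Theta(x)|\le\epsilon$, the observations in $Q_n$ do not contribute to $T(y)$. Hence $T(y)\le\mu f(\Theta(x)|x)+o(\log^2n)$. At $y^*=\tilde y+hv_0$, the kernels being nonnegative,
$$T(y^*)\ge\mu\{f(\Theta(x)|x)-\omega(5\epsilon)\}+\kappa_0U^2/20-o(\log^2n).$$
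By (4.4), this is strictly larger, so $|\Theta_n(x)-\Theta(x)|>\epsilon$.

Thus $P(\|\Theta_{n_j}-\Theta\|_{C_{n_j}}>\epsilon)\to1$. These events therefore occur infinitely often almost surely. ∎

### 4.3. Proof of Theorem 2.2

Put $k=\lceil1/h\rceil$ and $L=L_n(k)$. Since $\epsilon_n\to0$, we have $kL\le2\sqrt{na_nh^{d+1}L}$ for large $n$.

Apply Lemma 3.4 with $G_1=K_1$ and with $G_2=K_2$ or $K_2'$. By A8, $v(x)\le Cnh^{d+1}g(x)$ on $C_n$. So with probability at least $1-Cn^{-2}$, for $j=0,1$, all $x\in C_n$ and all $y$,
$$|\partial_y^jf_n(x,y)-E\partial_y^jf_n(x,y)|\le Cg(x)\sqrt{\frac L{na_nh^{d+1+2j}}} .$$
The joint density has $C^s$ norm at most $Cg(x)$ on $B(x,1)\times\mathbb R$. By Taylor's formula and A9, both biases are at most $Cg(x)h^{s-1}$. Consequently
$$\sup_{x\in C_n}\sup_y\Big|\frac{\partial_y^jf_n(x,y)}{g(x)}-\partial_y^jf(y|x)\Big|\le C\epsilon_n,\qquad j=0,1.\tag{4.5}$$

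Since $s>2$, there is $e_0>0$ such that $\partial_y^2f(y|x)\le-\kappa/2$ for $x\in C_\infty$ and $|y-\Theta(x)|\le e_0$. The case $j=0$ of (4.5), the argument of (4.2) and A4 give $\|\Theta_n-\Theta\|_{C_n}\le e_0$ for large $n$. Since $\partial_yf_n(x,\Theta_n(x))=0$, the case $j=1$ gives
$$\tfrac\kappa2|\Theta_n(x)-\Theta(x)|\le|\partial_yf(\Theta_n(x)|x)|\le C\epsilon_n .$$
The almost sure statement follows from the Borel–Cantelli lemma. ∎

### 4.4. Proof of Theorem 2.3(i)

Let $\Theta_0$, $\beta$, $\kappa$ and $e_0$ refer to $f_0$, and take $\epsilon_0<\frac14\min(\kappa,\beta(e_0/2))$. For every member of $\mathcal P$ and every $x\in C_\infty$, the maximizers of $f(\cdot|x)$ lie within $e_0/2$ of $\Theta_0(x)$. Also $\partial_y^2f\le-\kappa/4$ within $e_0$ of $\Theta_0(x)$. Hence the mode is unique, and
$$f(\Theta(x)|x)-f(y|x)\ge\min\{\kappa(y-\Theta(x))^2/8,\ \beta(e_0/2)/2\}.$$
So A1–A4 and A8 hold uniformly over $\mathcal P$, and the constants in the preceding proof are uniform.

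The chosen bandwidth satisfies $h\le n^{-c}$. Thus $k=\lceil1/h\rceil$ satisfies $k^{2^j}\ge n$ for some fixed $j$. By (2.2), $|\log\varrho(n)|\le D^j|\log\varrho(k)|$. Therefore $L_n(k)\le C\Lambda_n$ and $\epsilon_n\le C\Delta_n$. ∎

### 4.5. Proof of Theorem 2.3(ii)

We use the classical reduction to testing one law against a mixture; see [15]. The alternatives will be permanent local perturbations of the density. Under the null law, temporary perturbations of the same size will occur in many places.

*Step 1: local perturbations.* Keep $h=(\Lambda_n/(na_n))^{1/(2s+d+1)}$, so that $\Delta_n=h^{s-1}$. Let $x_n$ minimize $g$ on $C_n$. The set $C_n\cap B(x_n,1)$ contains a ball of radius $1/2$, on which $a_n\le g\le Ma_n$. In this ball, choose $N\asymp h^{-d}$ disjoint balls $B(x^\alpha,h)$, $1\le\alpha\le N$. Note that $\log N\asymp\log n$.

Let $z_\alpha=(x^\alpha,\Theta_0(x^\alpha))$. Let $D_\alpha=B(z_\alpha,h)\subset\mathbb R^{d+1}$, and denote its volume by $V$. For large $n$, we have $f_0(y|x)\ge m_0:=\beta(1)/2$ on $D_\alpha$.

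Fix a smooth function $\varphi(x,y)$ supported in the unit ball and odd in $y$, with $|\varphi|\le1$ and $\varphi(0,y)=y$ for $|y|\le1/4$. Put
$$\varphi_\alpha(z)=\varphi\Big(\frac{z-z_\alpha}h\Big),\qquad\chi_\alpha=\frac{g\varphi_\alpha}{Ma_n},\qquad\pi=m_0a_nV,\qquad w=\gamma h^s,$$
where $\gamma>0$ is a small constant. Then $|\chi_\alpha|\le1$, $\int\chi_\alpha\,dy=0$, $N\pi\to0$, and
$$n\pi w^2\le C\gamma^2\Lambda_n.\tag{4.6}$$

Given an array $\theta_{\alpha,i}\in[0,w]$, draw independent variables $O_{\alpha,i}$ as follows. With probability $1-\pi$, $O_{\alpha,i}$ is blank. Otherwise it has density $(1+\theta_{\alpha,i}\chi_\alpha)/V$ on $D_\alpha$. Its laws for two parameter values satisfy
$$\int q_\theta^2/q_{\theta'}\le1+2\pi(\theta-\theta')^2.\tag{4.7}$$

Let $Z_i$ be chosen uniformly among the nonblank $O_{\alpha,i}$. Each $\alpha$ is selected with probability $\pi'=(1-(1-\pi)^N)/N\in[\pi/2,\pi]$. If all are blank, draw $Z_i$ from the density
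$$\Big(gf_0-\frac{\pi'}V\sum_\alpha1_{D_\alpha}\Big)\Big/(1-N\pi'),$$
which is nonnegative by the choice of $\pi$.

We shall take the rows $(\theta_{\alpha,i})_{i\in\mathbb Z}$ independent and stationary. Then $(Z_i)$ is stationary, with marginal density
$$g(x)\Big\{f_0(y|x)+\lambda\sum_\alpha(E\theta_{\alpha,1})\varphi_\alpha(x,y)\Big\},\qquad\lambda=\frac{\pi'}{VMa_n}\in\Big[\frac{m_0}{2M},\frac{m_0}M\Big].\tag{4.8}$$
The perturbation of $f_0$ has $C^s$ norm at most $C\gamma\le\epsilon_0$. By (F1), it is enough to check the mixing condition for each row $(O_{\alpha,i})_i$.

*Step 2: the null law.* Put
$$\ell=3+|\log\varrho(2n)|,\qquad\delta=e^{-2\ell},\qquad U=\Big\lfloor\frac{\log N}{4\ell}\Big\rfloor,\qquad m=2n .$$
By (2.2), $\ell\le C|\log\varrho(n)|$, so $\Lambda_n\le\log n+C\log^2n/\ell$. It follows that
$$\Lambda_n\le C\log N\ \text{ if }U=0,\qquad\Lambda_n\le CU^2\ell\ \text{ if }U\ge1.\tag{4.9}$$

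If $U=0$, define $P_0$ by taking all $\theta_{\alpha,i}=0$. If $U\ge1$, let $\zeta_{\alpha,t}$ be i.i.d. with
$$P(\zeta=0)=p_*,\qquad P(\zeta=u)=p_*\delta^u/m\quad(1\le u\le U),$$
where $p_*$ is the normalizing constant. Note that $p_*^m\ge1/2$. Define $P_0$ by
$$\theta_{\alpha,i}=\frac wU\max_{i-m<t\le i}\zeta_{\alpha,t}.$$
In both cases $E\theta_{\alpha,i}\le w/2$, since $mE\zeta\le\sum_uu\delta^u\le1/2$.

Define $P_\alpha$ by replacing row $\alpha$ of the array with the constant $w$.

*Step 3: these laws belong to $\mathcal P$.* A constant row of parameters gives an i.i.d. row of observations. So let $U\ge1$, consider a random row, and drop the index $\alpha$. Clearly $\tilde\rho(k)=0$ for $k\ge2n$. It remains to prove $\tilde\rho(1)\le\varrho(2n)$.

Let $J_b=(bm,(b+1)m]$ and $H_b=(\zeta_t)_{t\in J_b}$. The block $H_b$ affects only the times in $J_b\cup J_{b+1}$. Given the odd blocks, the pairs
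$$\big(H_b,\ (O_i)_{i\in J_b\cup J_{b+1}}\big),\qquad b\text{ even},$$
are therefore independent.

Apply Lemma 3.5 to one such pair. For a nonzero block $u$, obtain $u^-$ by lowering its first nonzero coordinate by one. A given $u'$ can arise as $u^-$ in two ways:

- $u$ is obtained by raising the first nonzero coordinate of $u'$, which multiplies the probability by $\delta$;
- $u$ is obtained by putting a $1$ in one of at most $m$ leading zero positions, which multiplies the probability by $\delta/m$.

So the first condition of the lemma holds with $2\delta$ in place of $\delta$.

Passing from $u$ to $u^-$ changes each of the $4n$ relevant parameters $\theta_i$ by at most $w/U$. By (4.6), (4.7) and (4.9), the second condition holds with
$$A=\exp(8n\pi w^2/U^2)\le e^{C\gamma^2\ell}\le e^\ell$$
for small $\gamma$. By (F1), given the odd blocks, the squared maximal correlation between the even blocks and $O$ is at most $4\delta e^\ell=4e^{-\ell}$. The same holds with the parities exchanged.

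Let $F$ be a square integrable function of $O$, and put $G=E(F|\zeta)$. The odd and even blocks are independent, so the Efron–Stein inequality for two variables gives
$$\operatorname{Var}G\le E\operatorname{Var}(G|\text{odd})+E\operatorname{Var}(G|\text{even})\le8e^{-\ell}\operatorname{Var}F\le\varrho(2n)\operatorname{Var}F .$$
By (F2), $\tilde\rho(1)\le\varrho(2n)$. Hence $P_0,\dots,P_N\in\mathcal P$.

*Step 4: the laws cannot be distinguished.* We claim that there are variables $\mathcal L_1,\dots,\mathcal L_N$, independent under $P_0$, such that
$$E_0\mathcal L_\alpha=1,\qquad E_0\mathcal L_\alpha^2\le8\sqrt N,\qquad P_\alpha(B)=E_0[\mathcal L_\alpha1_B]$$
for every event $B$ determined by $Z_1,\dots,Z_n$.

If $U=0$, take the likelihood ratio of $(O_{\alpha,i})_{1\le i\le n}$. By (4.6), (4.7) and (4.9), its second moment is at most $e^{2n\pi w^2}\le\sqrt N$ for small $\gamma$.

If $U\ge1$, let $A_\alpha$ be the event that $\zeta_{\alpha,t}=U$ for some $t\in(-n,0]$. On this event, $\theta_{\alpha,i}=w$ for all $1\le i\le n$. Moreover
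$$P_0(A_\alpha)=1-\Big(1-\frac{p_*\delta^U}{2n}\Big)^n\ge\frac{\delta^U}8\ge\frac1{8\sqrt N}.$$
So $\mathcal L_\alpha=1_{A_\alpha}/P_0(A_\alpha)$ has the required properties.

By the Cauchy–Schwarz inequality, for every such event $B$,
$$\Big|\frac1N\sum_\alpha P_\alpha(B)-P_0(B)\Big|\le\sqrt8\,N^{-1/4}\to0.\tag{4.10}$$

*Step 5: the modes are separated.* By (4.8), under $P_0$ or $P_\alpha$ the conditional density at $x^\alpha$ is $f_0(y|x^\alpha)+w'\varphi_\alpha(x^\alpha,y)$. Here $w'\le\lambda w/2$ under $P_0$, and $w'=\lambda w$ under $P_\alpha$.

By Section 4.4, its mode $y'$ lies within $e_0$ of $\Theta_0(x^\alpha)$. The first order condition gives
$$|y'-\Theta_0(x^\alpha)|\le C|\partial_yf_0(y'|x^\alpha)|\le Cw/h=o(h),$$
because $s>2$. In this range $\partial_y\varphi_\alpha(x^\alpha,\cdot)=1/h$, so $\partial_yf_0(y'|x^\alpha)=-w'/h$. Since $|\partial_y^2f_0|\le M$, the two modes at $x^\alpha$ differ by at least $\lambda w/(2Mh)\ge2c\Delta_n$, for a constant $c>0$.

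Given an estimate $\hat\Theta$, let $B$ be the event that, at every point $x^\alpha$, it is at distance less than $c\Delta_n$ from the mode under $P_0$. On $B^c$, its error under $P_0$ is at least $c\Delta_n$. On $B$, its error under each $P_\alpha$ is at least $c\Delta_n$. By (4.10),
$$P_0(B^c)+\max_\alpha P_\alpha(B)\ge1-o(1),$$
uniformly in $\hat\Theta$. This proves the theorem. ∎
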